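# Finite-Sample Bounds for Latent Model-Based Reinforcement Learning from Confounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent transition model can be fitted jointly to confounded offline episodes and unconfounded online episodes. Gasse et al. proved that the recovered causal model then obeys Manski-type bounds, provided the offline dataset is infinite. We remove this assumption. When the latent space is large enough, the recovered model is exactly a count estimator on the pooled data, with a bounded number of imputed episodes. This gives explicit bounds at every horizon and for every pair of datasets, which are attained in the worst case over the online data. We then quantify the gain in sample-efficiency. For online data collected by a deterministic policy, we determine the minimax risk for every observational distribution, up to factors polylogarithmic in the number of possible episodes. The same estimator attains this risk, up to a term that accounts for the finite offline sample.

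## 1 Introduction

An apprentice cook watches some dinners being prepared and prepares a few herself. The chef tastes the sauce before adding salt, and she cannot taste it with him, so what she watches is confounded. How far should twenty watched dinners move the beliefs she formed from five of her own? How many trials do they save her?

Gasse et al. [1] study this situation in partially observable Markov decision processes (POMDPs). Their *augmented* estimator fits one latent model to both kinds of data. Their main theorem bounds the recovered causal model when the offline dataset is infinite, and they argue that this restriction improves generalization. They leave two problems open: to make the bounds tight, and to show that at finite sample size they become a soft prior with generalization guarantees.

For a known observational distribution, tight bounds are due to Zhang and Bareinboim [3]. For a single step and infinite offline data, the estimator is described by Ilse et al. [4]. Neither result covers the estimator fitted to finite data. We make three contributions.

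1. We identify the soft prior, and derive tight bounds that hold for all datasets (Theorem 1).
2. We show that the population bounds hold up to an error that does not depend on the horizon or on the size of any space (Corollary 1).
3. We prove a generalization bound, with a nearly matching lower bound for every observational distribution (Theorem 2).

## 2 Background

### 2.1 Notation

The observation and action spaces $\mathcal O,\mathcal A$ are finite, with at least two elements each. A *history* is $h_t=(o_0,a_0,\dots,o_t)$, and an *episode* $\tau$ is a history with $t=T\ge1$. A *chance node* is either the empty sequence $\emptyset$, or a non-terminal history followed by an action. Histories and chance nodes are the *nodes* of a tree, ordered by the prefix relation $\preceq$. Along a given history we write $v_0=\emptyset$ and $v_s=h_{s-1}a_{s-1}$, so that $h_s=v_so_s$.

For a law $P$ on episodes, $P(v)$ is the probability of passing through $v$. A *causal model* is a function $Q\ge0$ on nodes such that
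$$Q(\emptyset)=1,\qquad Q(ha)=Q(h),\qquad \sum_oQ(vo)=Q(v).$$
Its transitions are $q(o_s|v_s)=Q(h_s)/Q(v_s)$, which stands for $q(o_s|o_{0\to s-1},do(a_{0\to s-1}))$. For non-negative vectors, $H^2(x,y)=\sum(\sqrt x-\sqrt y)^2$.

### 2.2 The augmented learning problem

A *latent model* consists of a finite space $\mathcal Z$, dynamics $q_{init}(z_0)$, $q_{obs}(o|z)$, $q_{trans}(z'|z,a)$, and a privileged policy $q_{prv}(a|h,z)$. Our results also hold if this policy is restricted to be memoryless, $q_{prv}(a|z)$. Running the privileged policy gives an episode law $P$, and forcing the actions gives a causal model $Q$. The true POMDP with its expert is a model of this kind.

The offline dataset $\mathcal D_{prv}$ has $m$ episodes, and the online dataset $\mathcal D_{std}$ has $n$. Let $m(v)$ and $n(v)$ count those passing through $v$, and let $N(v)=m(v)+n(v)$. Up to a term involving only the online policy, the augmented estimator [1, equation (5)] maximizes
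$$\ell(P,Q)=\sum_\tau m(\tau)\log P(\tau)+\sum_\tau n(\tau)\log Q(\tau)$$
over latent models on $\mathcal Z$. We write $(\hat P,\hat Q)$ for any maximizer.

### 2.3 Asymptotic bounds

Theorem 1 of [1] states that, for $m\to\infty$ and $P(v_t)>0$,
$$\frac{P(h_t)}{P(h_0)}\le\prod_{s=1}^t\hat q(o_s|v_s)\le\frac{P(h_t)}{P(h_0)}+1-\prod_{s<t}P(a_s|h_s).\tag{1}$$
The middle term equals $\hat Q(h_t)/\hat Q(h_0)$. The tight population bounds [3] are
$$P(h_t)\le Q(h_t)\le\Gamma(h_t):=P(h_t)+\sum_{s<t}\big(P(h_s)-P(h_sa_s)\big).\tag{2}$$
They imply the bounds in (1): divide by $P(h_0)=Q(h_0)$, use $P(h_s)/P(h_0)\le\prod_{r<s}P(a_r|h_r)$, and telescope.

## 3 Augmented learning as a convex problem

Let $\mathcal F$ be the polytope of pairs $(P,Q)$ with $P(h)\le Q(h)$ for every history $h$. Let $n_{hist}$ be the number of distinct histories in the data. We call the latent space *large* if
$$|\mathcal Z|\ge(|\mathcal A|+1)\,n_{hist}+|\mathcal O|.$$
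Note that $n_{hist}\le(T+1)(m+n)$, and that $n_{hist}$ stays bounded as $m\to\infty$.

**Lemma 1.** *The pairs induced by finite latent models are exactly those in $\mathcal F$. If the latent space is large, then $(\hat P,\hat Q)$ maximizes $\ell$ over $\mathcal F$.*

*Proof.* See appendix A. □

We will use two elementary facts. First, let $C(h_t)$ be the set of histories $v_so$ with $s\le t$ and $o\ne o_s$. Writing $Q(C)=\sum_{c\in C}Q(c)$, and likewise for $P$, we have
$$Q(h_t)=1-Q(C(h_t)),\qquad\Gamma(h_t)=1-P(C(h_t)).\tag{3}$$
Hence every pair in $\mathcal F$ satisfies (2).

Second, if $Q(v)\ge P(v)$ at a chance node, then $Q$ can be extended below $v$ with $Q\ge P$. At each chance node, set $Q=P$ on all children but one, and give that child the remainder. We call this *routing the surplus*.

## 4 Combining finite observational and interventional data

### 4.1 Finite-sample bounds

Let
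$$d(v_t)=\sum_{s<t}\big(m(h_s)-m(h_sa_s)\big)$$
count the offline episodes that leave the path to $v_t$ by taking another action. Define
$$l_s=\frac{N(h_s)}{N(v_s)+d(v_s)},\qquad u_s=\frac{N(h_s)+d(v_s)}{N(v_s)+d(v_s)}.$$

**Theorem 1.** *Let the latent space be large. For any $\mathcal D_{prv}$ and $\mathcal D_{std}$, every maximizer has the following properties.*

*(a) There is a function $G\ge0$ on nodes with*
$$G(\emptyset)=0,\qquad\sum_oG(vo)=G(v),\qquad0\le G(ha)-G(h)\le m(h)-m(ha),$$
*such that, whenever the denominator is positive,*
$$\hat q(o|v)=\frac{N(vo)+G(vo)}{N(v)+G(v)}.\tag{4}$$

*(b) If $t\ge1$ and $N(v_t)>0$, then $l_t\le\hat q(o_t|v_t)\le u_t$, and*
$$l_t\prod_{s=1}^{t-1}u_s\;\le\;\prod_{s=1}^t\hat q(o_s|v_s)\;\le\;\prod_{s=1}^tu_s.\tag{5}$$

*(c) If $t\ge1$ and $m(h_0)>0$, then*
$$\frac{m(h_t)}{m(h_0)+n}\le\frac{\hat Q(h_t)}{\hat Q(h_0)}\le\frac{m(h_t)+d(v_t)+n}{m(h_0)+n}.\tag{6}$$
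*For every such $\mathcal D_{prv}$ and $h_t$, and every $n\ge1$, each end of (6) is attained for some $\mathcal D_{std}$ of size $n$.*

*Proof.* See appendix B. □

Part (a) is the soft prior anticipated in [1]. When an offline episode takes another action, a fraction of it continues along the path as a *ghost*, with imputed observations. The estimator counts real episodes and ghosts alike. Without ghosts, it would be the naive pooled estimator.

Unlike (1), the bounds also narrow with online data. The interval $[l_t,u_t]$ has width $d(v_t)/(N(v_t)+d(v_t))$.

**Corollary 1.** *Let the latent space be large, let $\mathcal D_{prv}$ be i.i.d. from $P$, and fix $h_t$ with $t\ge 1$. Given $m_0=m(h_0)\ge1$, with probability at least $1-\delta$ and simultaneously for all $\mathcal D_{std}$,*
$$\frac{P(h_t)}{P(h_0)}-\varepsilon\le\frac{\hat Q(h_t)}{\hat Q(h_0)}\le\frac{\Gamma(h_t)}{P(h_0)}+\varepsilon,\qquad\varepsilon=\frac n{m_0+n}+\sqrt{\frac{\log(2/\delta)}{2m_0}}.$$

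*Proof.* The counts $m(h_t)$ and $m(h_t)+d(v_t)$ are binomial with $m_0$ trials. Their parameters are $P(h_t)/P(h_0)$ and $\Gamma(h_t)/P(h_0)$. Apply Hoeffding's one-sided inequality to each, then use (6). □

Letting $m\to\infty$ with $n=o(m)$ recovers (1), with its upper bound replaced by the tight one.

**Guiding example.** *In the door problem of [1], suppose you watch the expert 100 times. Button A is pressed 70 times, and opens the door on 54 of them. You then press A ten times yourself, and succeed five times. Theorem 1 gives*
$$59/110\le\hat q(open|do(A))\le89/110.$$
*The two ends correspond to imputing "closed" or "open" to the 30 presses of B. Had you succeeded 600 times out of 1000, the interval would be $[654/1100,\ 684/1100]$. The asymptotic interval is $[0.54,0.84]$ in both cases.*

### 4.2 Generalization

Now let $\mathcal D_{prv}$ be i.i.d. from $P$. Independently, let $\mathcal D_{std}$ consist of $n\ge1$ i.i.d. episodes of a deterministic policy $\pi$. Let $\mathcal T$ be the set of episodes that follow $\pi$, and let $K=|\mathcal T|=|\mathcal O|^{T+1}$.

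On $\mathcal T$, a causal model is the law of the episode under $\pi$. We measure the error by $H^2(\hat Q,Q)$ on $\mathcal T$. The value of the offline data is described by
$$\rho_n(P)=\max_{Q':\,(P,Q')\in\mathcal F}\ \sum_{\tau\in\mathcal T}\min\Big\{\big(\sqrt{Q'(\tau)}-\sqrt{P(\tau)}\big)^2,\ \frac1n\Big\}.$$

**Theorem 2.** *(a) Let the latent space be large. For a universal constant $c_0$, and every POMDP and expert,*
$$\mathbb E\,H^2(\hat Q,Q)\le\min\Big\{\frac{8K}n,\ \ c_0\Big(T^2\sqrt{\log K}\,\rho_n(P)+\frac K{m+n}\Big)\Big\}.$$

*(b) For every $P$ and every estimator $\tilde Q$, even one that knows $P$, some POMDP and expert with observational law $P$ satisfy*
$$\mathbb E\,H^2(\tilde Q,Q)\ge\rho_n(P)/192.$$

*Proof.* See appendix C. □

Since $T\le\log_2K$, the factor in front of $\rho_n(P)$ is polylogarithmic in $K$. The term $K/(m+n)$ cannot be improved in general. If the expert is $\pi$, then $\rho_n(P)=0$, and the task is to estimate an arbitrary law on $K$ points from $m+n$ draws.

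Let $\sigma=1-P(\mathcal T)$ be the probability that the expert ever disagrees with $\pi$. Since $(\sqrt{Q'}-\sqrt P)^2\le Q'-P$, we always have $\rho_n(P)\le\min\{K/n,\sigma\}$. Two cases show the range of possible gains.

**A polynomial gain.** Each term of $\rho_n(P)$ is at most $(Q'-P)/(2\sqrt{nP})$. If $P\ge1/(2K)$ on $\mathcal T$, this gives $\rho_n(P)\le\sigma\sqrt{K/n}$. For $\sigma=K/n$ and $m\ge n^{3/2}K^{-1/2}$, the risk is therefore at most $(K/n)^{3/2}$, up to polylogarithmic factors. This improves on both the online rate $K/n$ and the unidentified mass $\sigma$.

**No gain in rate.** Suppose $o_0$ is uniform, and after each $o_0$ the expert immediately disagrees with $\pi$ with probability $\sigma_0>0$. A surplus of $2\sqrt{P(\tau)/n}+1/n$ makes the term of $\tau$ equal to $1/n$. By Cauchy–Schwarz, these surpluses sum to at most $3\sqrt{K/n}/|\mathcal O|$ below each $o_0$ when $n\ge K$. Hence $\rho_n(P)=K/n$ once $n\ge9K/\sigma_0^2$. A strictly smaller hypothesis space, which is the argument for efficiency in [1], need not improve the rate.

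### 4.3 Smaller latent spaces

The analysis in [1] only requires the latent space to contain the true model. For that case a standard covering argument gives a rate, which now depends on the number of parameters.

**Proposition 1.** *Suppose the latent family is tabular with a memoryless privileged policy, has $D$ table entries, and contains the true model. Let $\mathcal D_{prv}$ be i.i.d. with $m\ge1$, and let $\mathcal D_{std}$ be collected by adaptively chosen standard policies. With probability at least $1-\delta$, every history satisfies $P(h)-\varepsilon\le\hat Q(h)\le\Gamma(h)+\varepsilon$, where*
$$\varepsilon^2=\frac{4\Lambda+10}m,\qquad\Lambda=D\log\big(1+(3T+2)D(m+n)\big)+\log\frac1\delta.$$

*Proof.* See appendix D. □

### 4.4 Limitations of the analysis

Our results concern global maximizers, and Theorems 1 and 2(a) need a large latent space. The bounds of Theorem 1 are attained in the worst case over the online data, but not for every pair of datasets. Theorem 2 covers one deterministic online policy, and leaves a gap of $T^2\sqrt{\log K}$. We have not proved an analogue for randomized or adaptive exploration.

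## 5 Related work

**Causal bounds.** The one-step bounds go back to Manski [2], and (2) is due to Zhang and Bareinboim [3]. Cornish et al. [5] give related longitudinal bounds with finite-sample tests. Alvarez and Ferrando [6] obtain sharp value bounds when confounding lasts one step and $P$ is known. These works bound the true causal model. Theorem 1 bounds the fitted model, which can violate the empirical version of (2) under pressure from online data.

**Combining the two kinds of data.** The closest work is Ilse et al. [4]. For one step, they write the joint likelihood under Manski's constraints, treat the limit $m\to\infty$, and leave finite $m$ to numerical optimization. Lemma 1 applies their reduction, which uses the intended action as the confounder, at every step. Chen et al. [7] give minimax rates for a scalar effect in terms of the confounding bias. Gong et al. [8] use estimated causal bounds in bandits.

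**Statistical tools.** Equation (4) is a self-consistency equation in the spirit of Turnbull [9], from whom we borrow the word "ghost". The interval $[l_t,u_t]$ has the form of Walley's imprecise Dirichlet model [10]. The quantity $\rho_n$ adapts the hardest-rectangle idea of Donoho et al. [11], and the lower bound uses Assouad's method. The midpoint inequality for convex likelihoods is from van de Geer [12]. Proposition 1 follows the covering argument used for POMDPs by Liu et al. [13]. Estimators under convex constraints can be far from minimax [14], so Theorem 2 relies on the structure of $\mathcal F$.

## 6 Discussions

With a large latent space, the augmented estimator can be read directly in terms of counts, and the number of ghosts measures its remaining freedom. Its gain over online learning is governed by $\rho_n(P)$, which depends only on the observational law, the online policy and $n$. Natural next steps are to extend Theorem 2 to adaptive exploration, and to find a counterpart of (4) for small latent spaces.

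## References

[1] M. Gasse, D. Grasset, G. Gaudron, P.-Y. Oudeyer. Using confounded data in latent model-based reinforcement learning. *TMLR*, 2023.

[2] C. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.

[3] J. Zhang, E. Bareinboim. Near-optimal reinforcement learning in dynamic treatment regimes. *NeurIPS*, 2019.

[4] M. Ilse, P. Forré, M. Welling, J. Mooij. Combining interventional and observational data using causal reductions. arXiv:2103.04786.

[5] R. Cornish, M. F. Taufiq, A. Doucet, C. Holmes. Causal falsification of digital twins. arXiv:2301.07210.

[6] A. Alvarez, S. Ferrando. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.

[7] S. Chen, B. Zhang, T. Ye. Minimax rates and adaptivity in combining experimental and observational data. Preprint, 2021.

[8] X. Gong, W. You, J. Zhang. Efficient transfer learning via causal bounds. arXiv:2308.03572.

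[9] B. Turnbull. The empirical distribution function with arbitrarily grouped, censored and truncated data. *JRSS B*, 1976.

[10] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *JRSS B*, 1996.

[11] D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 1990.

[12] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[13] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

[14] S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.

# Appendices

## A Proof of Lemma 1

In a latent model, $P(h)$ is a sum of products over latent paths. The value $Q(h)$ is the same sum with the policy factors deleted. These factors are at most one, so $P(h)\le Q(h)$.

Conversely, let $(P,Q)\in\mathcal F$. Then $P(o_0)=Q(o_0)$ for all $o_0$, since both sum to one. Take states $(h,b)$ with $b\in\mathcal A\cup\{\bot\}$. State $(h,b)$ emits the last observation of $h$, and the expert plays $b$ there if $b\ne\bot$. Start at $(o_0,a)$ with probability $P(o_0a)$. When action $a$ is played:

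- From $(h,a)$, move to $(hao,a')$ with probability $P(haoa')/P(ha)$. At the last step, move instead to $(hao,\bot)$ with probability $P(hao)/P(ha)$.
- From $(h,b)$ with $b\neq a$, move to $(hao,\bot)$ with probability $\dfrac{Q(hao)-P(hao)}{Q(ha)-P(ha)}$.

Undefined entries are arbitrary. By induction, when the actions of a non-terminal $h$ are forced, state $(h,a)$ has probability $P(ha)$ and state $(h,\bot)$ has probability $Q(h)-P(h)$. Indeed, the states in the second rule then have total probability $Q(ha)-P(ha)$. The same computation gives probability $Q(\tau)$ to $(\tau,\bot)$. So the causal model is $Q$. The expert only triggers the first rule, so its law is $P$.

Now replace all states whose history is absent from the data by $|\mathcal O|$ absorbing states, one per emitted observation. A path entering such a state has produced a history absent from the data, so the likelihood is unchanged. At most $(|\mathcal A|+1)n_{hist}+|\mathcal O|$ states remain. A large latent space therefore achieves every value that $\ell$ takes on $\mathcal F$. □

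## B Proof of Theorem 1

We drop the hats. By Lemma 1, $(P,Q)$ maximizes the concave function $\ell$ over the polytope $\mathcal F$. The maximum is finite, so $\ell$ is differentiable there.

By the Karush–Kuhn–Tucker conditions for linear constraints, there are multipliers $\nu(h)\ge0$ with $\nu(h)(Q(h)-P(h))=0$ such that:

- $P$ maximizes $\sum_\tau m(\tau)\log P(\tau)-\sum_h\nu(h)P(h)$ over episode laws;
- $Q$ maximizes $\sum_\tau n(\tau)\log Q(\tau)+\sum_h\nu(h)Q(h)$ over causal models.

For every node $v$, with sums running over histories, put
$$\Xi(v)=\sum_{h\succeq v}\nu(h)P(h)=\sum_{h\succeq v}\nu(h)Q(h),\qquad\lambda(v)=m-\Xi(\emptyset)+\sum_{h\prec v}\nu(h).$$
Thus $\lambda(vo)=\lambda(v)$ and $\lambda(ha)=\lambda(h)+\nu(h)$.

**Three perturbations.** First, multiply $P$ by $1+\epsilon$ on the episodes through $v$, and renormalize. The derivative at $\epsilon=0$ vanishes, which gives
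$$m(v)=\Xi(v)+\lambda(v)P(v).\tag{7}$$

Second, move $P$ towards the point mass at $\tau$. The derivative is $m(\tau)/P(\tau)-\lambda(\tau)-\nu(\tau)$, where the ratio is read as zero if $m(\tau)=0$. It is non-positive, so $\lambda(\tau)+\nu(\tau)\ge0$.

Any non-terminal node with $Q>P$ has a child with $Q>P$. So if $Q(v)>P(v)$, there is a path from $v$ to an episode $\tau$ on which $\nu$ vanishes. Hence
$$Q(v)>P(v)\ \Longrightarrow\ \lambda(v)\ge0.\tag{8}$$

Third, at a chance node with $Q(v)>0$, multiply $q(o|v)$ by $1+\epsilon$ and renormalize $q(\cdot|v)$. Keep all other transitions fixed. This gives
$$n(vo)+\Xi(vo)=q(o|v)\big(n(v)+\Xi(v)\big).\tag{9}$$

**Part (a).** Set $G(v)=\lambda(v)(Q(v)-P(v))$. It is non-negative by (8), vanishes at $\emptyset$, and is additive at chance nodes. Complementary slackness and (7) give
$$G(ha)-G(h)=\lambda(ha)\big(P(h)-P(ha)\big)=\sum_{b\ne a}\big(m(hb)-\Xi(hb)\big).$$
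The last expression is at most $m(h)-m(ha)$. The middle one is non-negative by (8), because $P(h)>P(ha)$ implies $Q(ha)>P(ha)$.

By (7),
$$N(v)+G(v)=n(v)+\Xi(v)+\lambda(v)Q(v).$$
This vanishes if $Q(v)=0$. Otherwise, adding $\lambda(v)Q(vo)=q(o|v)\lambda(v)Q(v)$ to (9) proves (4).

**Part (b).** By induction from (a), $0\le G(h_s)\le G(v_s)\le d(v_s)$. With (4), this gives $l_s\le q(o_s|v_s)\le u_s$, and hence the upper bound in (5).

For the lower bound, regroup the product:
$$\prod_{s=1}^tq(o_s|v_s)=\frac{N(h_t)+G(h_t)}{N(v_1)+G(v_1)}\prod_{s=1}^{t-1}\frac{N(h_s)+G(h_s)}{N(v_{s+1})+G(v_{s+1})}.$$
Let $\delta_s=m(h_s)-m(v_{s+1})$, so that $G(v_{s+1})\le G(h_s)+\delta_s$. Since $N(v_{s+1})+\delta_s\le N(h_s)$, the function
$$x\mapsto\frac{N(h_s)+x}{N(v_{s+1})+\delta_s+x}$$
is non-increasing and at least one. Using $G(h_s)\le d(v_s)$ and $d(v_{s+1})=d(v_s)+\delta_s$, we obtain
$$\prod_{s=1}^tq(o_s|v_s)\ge\frac{N(h_t)}{N(v_1)+d(v_1)}\prod_{s=1}^{t-1}\frac{N(h_s)+d(v_s)}{N(v_{s+1})+d(v_{s+1})}=l_t\prod_{s=1}^{t-1}u_s.\tag{10}$$

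**Part (c).** The lower bound is trivial if $m(h_t)=0$. Otherwise it follows from the middle expression in (10), whose factors indexed by $s$ are at least one, and in which $N(v_1)+d(v_1)=m(h_0)+n(v_1)$.

For the upper bound, let $M_s=m(h_s)+d(v_s)$. Then $M_0=m(h_0)$ and $m(v_s)+d(v_s)=M_{s-1}\ge M_s$. Whenever $N(v_s)>0$,
$$u_s=\frac{M_s+n(h_s)}{M_{s-1}+n(v_s)}\le\frac{M_s+n}{M_{s-1}+n}.$$
Multiply these up to the last index $r\le t$ with $N(v_r)>0$. Since $Q(h_t)\le Q(h_r)$ and $M_t=M_r$, the bound follows.

**Attainment.** Let $\mathcal D_{std}$ consist of $n$ copies of an episode $\tau^*$, and let $C=C(\tau^*)$. By (3), $Q(\tau^*)\le1-P(C)$. For any $P$, routing the surplus along $\tau^*$ gives equality. So every maximizer has $Q=P$ on $C$, and $P$ maximizes
$$\sum_\tau m(\tau)\log P(\tau)+n\log(1-P(C)).$$
Optimizing separately over $P(C)$ and over the two conditional laws gives $Q(c)=P(c)=m(c)/(m+n)$ for all $c\in C$.

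If $\tau^*$ extends $h_t$, then (3) gives $Q(h_t)=(M_t+n)/(m+n)$. If $\tau^*$ extends $v_to$ with $o\ne o_t$, then $h_t\in C$ and $Q(h_t)=m(h_t)/(m+n)$. In both cases $Q(h_0)=(m(h_0)+n)/(m+n)$. These are the two ends of (6). □

## C Proof of Theorem 2

Write $\rho=\rho_n(P)$, $L=\log K>1$, and $\phi(p,x)=(\sqrt{p+x}-\sqrt p)^2$. The function $\phi$ is non-increasing in $p$, increasing in $x$, and at most $x$. Its square root is subadditive in $x$.

We use three standard facts. First, $H^2\le\mathrm{KL}\le\chi^2$. Second, stochastic and substochastic kernels contract $H$. Third, the empirical law of $n$ draws on $k$ points has $\mathbb E\chi^2\le k/n$.

### C.1 Stopping the offline episodes

Let $\mathcal X$ be the set of non-terminal histories that follow $\pi$, so $|\mathcal X|\le K$. Stop each offline episode at the first history where it disagrees with $\pi$. Its law $U$ on $\mathcal T\cup\mathcal X$ is
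$$U(\tau)=P(\tau),\qquad U(h)=P(h)-P(h\pi(h)).$$
A *completion* $\kappa$ assigns to each $h\in\mathcal X$ a law $\kappa_h$ on $\mathcal T_h=\{\tau\in\mathcal T:\tau\succeq h\}$. It acts as a kernel:
$$(U\kappa)(\tau)=U(\tau)+\sum_hU(h)\kappa_h(\tau).$$

For fixed $P$, the restrictions to $\mathcal T$ of the models $Q'$ with $(P,Q')\in\mathcal F$ are exactly the laws $U\kappa$. In one direction, run $\pi$ in the model of appendix A, and condition on the first disagreement with the expert's intended action. In the other, the marginals of $U\kappa$ dominate $P$ on nodes following $\pi$, and routing the surplus defines $Q'$ elsewhere.

The law of the expert's episode after stopping can be varied independently of $U$ and $\kappa$. So $(\hat U,\hat Q)$ maximizes
$$m\sum U_m\log U'+n\sum Q_n\log Q'$$
over the pairs $(U',Q')=(U',U'\kappa')$, where $U_m$ and $Q_n$ are the empirical laws. This set of pairs is convex, being a linear image of $\mathcal F$.

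Comparing the maximizer with the truth gives
$$n\,\mathrm{KL}(Q_n\|\hat Q)\le m\,\mathrm{KL}(U_m\|U)+n\,\mathrm{KL}(Q_n\|Q).$$
The right side has mean at most $3K$. Hence $\mathbb EH^2(\hat Q,Q)\le2(3K/n)+2K/n=8K/n$. This also proves the second bound in (a) when $m<n$. From now on, assume $m\ge n$.

### C.2 Minor and major histories

For $h\in\mathcal X$, let
$$\rho_h=\max_{\kappa'_h}\sum_{\tau\in\mathcal T_h}\min\{\phi(P(\tau),U(h)\kappa'_h(\tau)),1/n\}.$$
Histories of the same length have disjoint sets $\mathcal T_h$, and there are $T$ lengths. Thus $\sum_h\rho_h\le T\rho$.

Let $c(\tau)=2\sqrt{P(\tau)/n}+1/n$, which solves $\phi(P(\tau),c(\tau))=1/n$. List $\mathcal T_h$ by increasing $P$. Let $W_h$ be the longest initial segment with $\sum_{W_h}c\le U(h)$, and let $k_h=|W_h|$. Then $k_h\le n\rho_h$.

Let $p_h$ be the value of $P$ at the next episode in the list, or $\infty$ if there is none. If $k_h\ge1$ and $p_h<\infty$, then
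$$U(h)\le(k_h+1)\big(2\sqrt{p_h/n}+1/n\big)\le6\rho_h\sqrt{\max\{np_h,1\}}.\tag{11}$$

Call $h$ *minor* if $k_h=0$ or $p_h<L/n$, and *major* otherwise. For minor $h$ and any $\kappa'_h$,
$$\sum_\tau\phi(P(\tau),U(h)\kappa'_h(\tau))\le6\sqrt L\,\rho_h.\tag{12}$$
Indeed, if $k_h=0$ then no term reaches $1/n$, so the sum is at most $\rho_h$. Otherwise the sum is at most $U(h)$, and (11) applies.

For major $h$, put $\theta_h=\sqrt{L/(np_h)}$, which is zero if $p_h=\infty$. By (11),
$$U(h)\theta_h\le6\sqrt L\,\rho_h.\tag{13}$$

### C.3 A comparison model

Write $Q=U\kappa$ and $\hat Q=\hat U\hat\kappa$. Let $\bar\kappa$ and $\kappa^0$ both equal $\kappa$ on major histories. On minor histories, set $\bar\kappa=\hat\kappa$ and $\kappa^0=0$. Define
$$\bar Q=U_m\bar\kappa,\qquad Q^0=U_m\kappa^0.$$
Then $Q^0\le\bar Q$, and $Q^0$ depends only on the offline data.

Each episode extends $T$ elements of $\mathcal X$, and $U\kappa^0\ge P$. So subadditivity, Cauchy–Schwarz and (12) give
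$$H^2(U\kappa',U\kappa^0)\le\eta:=6T^2\sqrt L\,\rho\qquad\text{for }\kappa'\in\{\kappa,\bar\kappa\}.$$
By contraction, the triangle inequality and $\mathbb EH^2(U_m,U)\le2K/m$,
$$\max\{\mathbb EH^2(\bar Q,Q),\ \mathbb EH^2(Q^0,Q)\}\le4K/m+8\eta.\tag{14}$$

Let $\gamma(x,y)=(x-y)/(x+y)$, with $0/0=0$, and let $\Delta(x,y)=\sum(x+y)\gamma(x,y)^2\ge H^2(x,y)$. For probability vectors, $\sum y\,\gamma(x,y)=-\Delta(x,y)/2$. Put
$$g=\gamma(\hat Q,\bar Q),\qquad\Delta_U=\Delta(\hat U,U_m),\qquad\Delta_Q=\Delta(\hat Q,\bar Q),\qquad\bar H=H(\bar Q,Q).$$

The midpoint of $(\hat U,\hat Q)$ and $(U_m,\bar Q)$ is feasible. Optimality and $\log\frac{2x}{x+y}\le\gamma(x,y)$ give $0\le-\frac m2\Delta_U+n\sum Q_ng$. With $\xi=|Q_n-Q|$, it follows that
$$\frac m{2n}\Delta_U+\frac12\Delta_Q\le\sum|Q-\bar Q||g|+\sum\xi|g|.\tag{15}$$
The first sum is at most $\bar H^2+2\bar H\sqrt{\Delta_Q}$. This follows from $|g|\le1$, Cauchy–Schwarz and
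$$|Q-\bar Q|\le\big(\sqrt Q-\sqrt{\bar Q}\big)^2+2\sqrt{\bar Q}\,\big|\sqrt Q-\sqrt{\bar Q}\big|.$$

### C.4 The noise term

Episodes with $Q=0$ contribute nothing to $\sum\xi|g|$. We split the others into three groups.

**Episodes in $V=\{Q^0<Q/4\}$.** They contribute at most $X_1=\sum_V\xi$. Since $V$ is independent of the online data,
$$\mathbb EX_1\le2\,\mathbb EQ(V)\le8\,\mathbb EH^2(Q^0,Q).$$
Outside $V$ we have $\bar Q\ge Q/4$.

**Episodes in $W\setminus V$, where $W=\bigcup_hW_h$.** By Cauchy–Schwarz they contribute at most $2\sqrt{X_2\Delta_Q}$, where $X_2=\sum_W\xi^2/Q$. We have $\mathbb EX_2\le|W|/n\le T\rho$.

**The remaining episodes.** Let $Q'=U_m\hat\kappa$. From $|g|\le\sqrt2\,\big|\sqrt{\hat Q}-\sqrt{\bar Q}\big|/\sqrt{\bar Q}$ and $\bar Q\ge Q/4$, we get
$$|g|\le3\,\frac{\big|\sqrt{\hat Q}-\sqrt{Q'}\big|}{\sqrt Q}+6\,\frac{|Q'-\bar Q|}Q.\tag{16}$$

Let $X_3=\sum\xi^2/Q$, so $\mathbb EX_3\le K/n$. By contraction, $H^2(\hat Q,Q')\le\Delta_U$. The first term of (16) therefore contributes at most
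$$3\sqrt{X_3\Delta_U}\le\frac m{2n}\Delta_U+\frac{9n}{2m}X_3.$$

For the second term, let $Y$ be the maximum of $\xi\sqrt{n/(LQ)}$ over episodes with $Q\ge L/n$, or zero if there are none. Bernstein's inequality and a union bound give
$$\Pr(Y>y)\le2\exp\Big(L-\frac{y^2L}{2+2y/3}\Big)\le2e^{1-y}\qquad(y\ge6).$$
Hence $\mathbb EY\le7$.

If $h$ is major and $\tau\in\mathcal T_h\setminus W$, then $Q(\tau)\ge p_h\ge L/n$, so $\xi(\tau)/Q(\tau)\le Y\theta_h$. Moreover,
$$Q'-\bar Q=\sum_{h\text{ major}}U_m(h)(\hat\kappa_h-\kappa_h).$$
The second term of (16) thus contributes at most
$$X_4=12\,Y\sum_{h\text{ major}}U_m(h)\theta_h.$$
By independence of $Y$ and $U_m$, and by (13), $\mathbb EX_4\le504\,T\sqrt L\,\rho$.

**Conclusion.** Substitute these estimates into (15), and use $2\sqrt{x\Delta_Q}\le\Delta_Q/8+8x$ twice:
$$\frac14\Delta_Q\le9\bar H^2+X_1+8X_2+\frac{9n}{2m}X_3+X_4.$$
By (14), the right side has mean $O(T^2\sqrt L\,\rho+K/m)$. Part (a) follows, since $H^2(\hat Q,Q)\le2\Delta_Q+2\bar H^2$ and $K/m\le2K/(m+n)$.

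### C.5 The lower bound

Let $Q^*$ attain the maximum defining $\rho$. Sort each family of $|\mathcal O|$ sibling episodes in $\mathcal T$ by increasing $P$, and cut it into consecutive blocks of size two or three. In block $j$, let $\tau_j,\tau'_j$ be the first two episodes, and let $r_j$ be the total of $Q^*-P$. Put
$$e_j=\min\{\phi(P(\tau_j),r_j),\ 1/(8n)\}.$$
Each episode of the block contributes at most $8e_j$ to $\rho$, so $\sum_je_j\ge\rho/24$.

Choose $x_j\in[0,r_j]$ with $\phi(P(\tau_j),x_j)=e_j$. For a binary vector $\omega$, set
$$Q_\omega(\tau_j)=P(\tau_j)+\omega_jx_j,\qquad Q_\omega(\tau'_j)=P(\tau'_j)+r_j-\omega_jx_j.$$
Set $Q_\omega=P$ on any third episode of a block, and $Q_\omega=Q^*$ at all other nodes. Then $(P,Q_\omega)\in\mathcal F$, so Lemma 1 realizes this pair by a POMDP and an expert. The offline data have the same law for every $\omega$.

Suppose $\omega$ and $\omega'$ differ only at $j$. Since $P(\tau'_j)\ge P(\tau_j)$,
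$$H^2(Q_\omega,Q_{\omega'})\le2e_j\le1/(4n).$$
Squared Hellinger distance is subadditive over products, and total variation is at most $H$. So the two laws of the data are within $1/2$ in total variation.

For any estimate of $\sqrt{Q(\tau_j)}$, the squared errors under $\omega$ and $\omega'$ sum to at least $e_j/2$. The average of the two risks at $\tau_j$ is therefore at least $e_j/8$. Summing over $j$ and averaging over $\omega$ gives a risk of at least $\rho/192$. □

## D Proof of Proposition 1

Let $N=m+n$. Round every table entry up to a multiple of $1/((3T+2)DN)$. There are at most $\delta e^\Lambda$ rounded models. An episode probability involves at most $3T+2$ table factors, so in either regime a rounded model has total mass at most $e^{1/N}\le1+2/N$.

Fix a rounded model with offline measure $\bar P$. Let $\alpha=\sum\sqrt{\bar PP}$, and let $R$ be its likelihood ratio against the truth on all the data. By Cauchy–Schwarz, the factor of $\sqrt R$ from each online episode has conditional mean at most $e^{1/(2N)}$. Thus $\mathbb E\sqrt R\le e^{1/2}\alpha^m$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all rounded models satisfy $\sqrt R\le e^{\Lambda+1/2}\alpha^m$.

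The rounding of a maximizer has $R\ge1$. For this model, $m(1-\alpha)\le-m\log\alpha\le\Lambda+1/2$, and so
$$H^2(\bar P,P)\le\frac2N+\frac{2\Lambda+1}m.$$
Also $H^2(\bar P,\hat P)\le2/N$, because $\bar P\ge\hat P$. Hence $H^2(\hat P,P)\le(4\Lambda+10)/m$, and the total variation between $\hat P$ and $P$ is at most $\varepsilon$.

By Lemma 1, $(\hat P,\hat Q)\in\mathcal F$, so this pair satisfies (2). By (3), both ends of (2) are probabilities of events. Replacing $\hat P$ by $P$ moves each by at most $\varepsilon$. □
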